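\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\def\Pr{{\mathbb P}}
\def\E{{\mathbb E}}
\def\one{{\mathbf 1}}
\def\Pmiss{\Pr_{miss}^{\,\mathcal{C},H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Asymptotic Miss Ratio of LRU Caching with
Consistent Hashing under Zipf's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large caching systems use a hash function to spread data items over many
least-recently-used (LRU) servers. For independent requests that follow
Zipf's law with exponent $\alpha>1$, and for independently hashed items,
Ji, Quan and Tan found the miss ratio of every server as the cache sizes
grow, almost surely in the hash function. Their proof rests on seven
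lemmas, five of which control the randomness of the hashing. We give a
self-contained proof of the full theorem in about one page. The hashing
enters through a single use of the strong law of large numbers. The rest
consists of a pointwise comparison of two indicators and one dominated
convergence argument, and no earlier result on LRU caching is assumed.
Under the same request model, the proof covers every fixed hash function
that gives each server a set of popularity ranks with the prescribed
positive density. In particular, pairwise independent hashing is enough.
\end{abstract}

\section{Introduction}\label{s:intro}

A caching service that outgrows one machine is usually divided among many,
with consistent hashing~\cite{Karger} deciding where each data item
belongs. Each machine then runs the least-recently-used (LRU) algorithm on
its own share of the requests. To plan such a cluster, one needs to know
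how its miss ratio depends on the cache sizes and on the hashing.

Ji, Quan and Tan~\cite{JQT} answered this question for large caches,
assuming independent hashing and independent requests that follow Zipf's
law with exponent $\alpha>1$. Their main theorem gives an explicit
asymptotic miss probability for each server, valid for almost every hash
function. The formula is simple, but its proof is long. The popularity
distribution on a server is a randomly thinned and randomly normalized
sequence, and three of its functionals are estimated separately with
summable error probabilities.

We show that these estimates can be dropped. We fix the hash function and
study the probability that a request both goes to a given server and misses
there, so that no normalization appears. Up to an exponentially small
error, this probability lies between two values of $T'$, where $T(t)$ is
the mean number of distinct items that the server sees in time $t$. Both
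$T$ and $T'$ are integrals of one counting function. All that we need from
the hashing is then the limiting fraction of the items that the server
receives.

\subsection{Background}
Two mechanisms define the system.

\subsubsection{Consistent hashing}
Keys and servers are mapped to positions on a circle, and each server owns
the keys on the arc that precedes it. The arcs may have unequal lengths.
Thus, each server has its own probability of receiving a key.

\subsubsection{LRU caching}
A server with room for $z$ items holds the $z$ distinct items that were
requested from it most recently. If its items are listed from the most to
the least recently used, a request misses exactly when the requested item
is beyond position $z$. This list is called the move-to-front list.

\subsection{Contributions of this paper}
All of our results assume independent requests and Zipf's law with
$\alpha>1$, as in~\cite{JQT}.

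\noindent (I) We prove Theorem~1 of~\cite{JQT} in full with two short
lemmas. Besides calculus, we use only the strong law of large numbers and
the splitting property of a Poisson process. The strong law takes the place
of the hashing estimates in Lemmas~3--7 of~\cite{JQT}, together with their
uses of Bernstein's inequality and the Borel--Cantelli lemma. The
single-server formula is proved along the way.

\noindent (II) We obtain the theorem under a deterministic density
condition on the hash function. This condition holds almost surely even if
the hash values are only pairwise independent.

\noindent (III) We deduce the other two theorems of~\cite{JQT}, on the
equivalent virtual cache and on the characteristic time approximation,
without any further lemma.

\subsection{Related work}
The single-server case is due to Jelenkovi\'c~\cite{Jel99}, and other
derivations appear in~\cite{JR04,SM06,TQJS}. Once the density condition is
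noticed, the cluster theorem could be deduced from Theorem~3
of~\cite{Jel99}; see Section~\ref{se:A}. That would leave the analysis of
LRU inside a citation, so we give a direct argument.

The closest proofs are those of Jelenkovi\'c and
Radovanovi\'c~\cite{JR04} and of Tan, Quan, Ji and Shroff~\cite{TQJS}, both
of which treat more general request models on one server. The first
conditions on the requested item and on the time since its last request,
called its age, and estimates the resulting integral piece by piece. The
second, which is followed in~\cite{JQT}, compares the age with a
deterministic window and applies a Chernoff bound to the number of distinct
items in that window. It evaluates the tail of the age through an auxiliary
function that relates the popularities to their tail sums, under a
condition on the ratios of consecutive popularities. Our
Lemma~\ref{le:window} is a compact form of this window comparison, and the
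idea belongs to these works. We need no integral representation of the miss
probability, no auxiliary function or ratio condition, and no splitting of
sums into ranges.

The other devices are also classical. Poisson request times were used for
move-to-front lists by Fill and Holst~\cite{FH96}. The identity between the
tail of the age and the slope of $T$ goes back to Denning and
Schwartz~\cite{DS72}. The counting function comes from Karlin's work on
infinite urn schemes~\cite{Karlin}, and the asymptotics of $T$ and $T'$
that we prove in Lemma~\ref{le:count} are a special case of Proposition~17
in~\cite{GHP}. Our contribution is the reduction of the hashing to a
density, and the short proof that results from combining these devices.

The characteristic time approximation originates in~\cite{Fagin,Che}, and
its accuracy is studied in~\cite{FRR,JNT}. Berthet~\cite{Berthet} recovers
the constant of~\cite{Jel99} starting from this approximation. Jiang, Nain
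and Towsley~\cite{JNT} bound its additive error by $O(\sqrt{\log z/z})$ for
a cache of size $z$, which is too coarse for our purpose when
$\alpha\geq 3/2$. Load balancing and caching performance in
hash-partitioned systems are also modeled in~\cite{Saino}.

\section{Model description}\label{s:model}
We use the model of~\cite{JQT}, writing $d_i,q_i,c,\alpha$ for its
$d_i^\circ,q_i^\circ,c_\circ,\alpha_\circ$. The data items $d_1,d_2,\ldots$
have unit size. The requests $(R_n,\,n\in\mathbb{Z})$ are independent, with
$\Pr[R_n=d_i]=q_i$, where $q_1\geq q_2\geq\cdots$ and
\begin{equation}\label{eq:zipf}
q_i\sim c/i^{\alpha},\qquad c>0,\quad \alpha>1 .
\end{equation}
Here $f\sim g$ means that $f/g\to1$.

A cluster $\mathcal{C}$ consists of servers $S_1,\ldots,S_N$. A hash
function $H$, independent of the requests, assigns item $d_i$ to the server
with index $H(d_i)$. Let $\mu_1,\ldots,\mu_N$ be positive numbers with sum
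one. The Simple Uniform Hashing Assumption reads as follows.

\begin{assumption}[SUHA]\label{as:suha}
The values $H(d_i)$, $i\geq1$, are independent, and each equals $m$ with
probability $\mu_m$.
\end{assumption}

Positivity of $\mu_m$ is no restriction, since a server with $\mu_m=0$
would almost surely receive no item. We call a fixed hash function $H$
\emph{balanced} if, for $1\leq m\leq N$,
\begin{equation}\label{eq:balanced}
\lim_{n\to\infty}\frac{\#\{i\leq n: H(d_i)=m\}}{n}=\mu_m .
\end{equation}

Server $S_m$ has cache size $x_m=b_mx$, with $b_m>0$ fixed. The request
$R_0$ goes to the server with index $J_0=H(R_0)$. Let $C_0$ be the position
at which it finds its item in the move-to-front list of that server. The
stationary miss probability of $S_m$ is $\Pr[C_0>x_m\mid J_0=m,H]$, and
that of the cluster is
\begin{equation}\label{eq:cluster}
\Pmiss=\sum_{m=1}^{N}\Pr[C_0>x_m,\,J_0=m\mid H].
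\end{equation}
Finally, put $W_m=1/\Pr[J_0=m\mid H]$. Since $H$ is independent of the
requests, conditioning on $H$ amounts to holding it fixed.

\section{Main results}\label{s:main}
We state the miss ratio formula first and its two consequences afterwards.
Under Assumption~\ref{as:suha}, these are Theorems~1--3 of~\cite{JQT},
where they are also compared with simulations.

\subsection{Asymptotic miss ratio under random hashing}\label{se:A}

\begin{theorem}\label{th:main}
Let the requests be independent and satisfy~\eqref{eq:zipf}. For every
balanced $H$ and every $1\leq m\leq N$, as $x\to\infty$,
\begin{equation}\label{eq:server}
\Pr[C_0>x_m\mid J_0=m,H]\sim
\frac{\big(\mu_m\Gamma(1-1/\alpha)\big)^{\alpha}c\,W_m}
{\alpha\,x_m^{\alpha-1}},
\end{equation}
and
\begin{equation}\label{eq:total}
\Pmiss\sim\sum_{m=1}^{N}
\frac{\big(\mu_m\Gamma(1-1/\alpha)\big)^{\alpha}c}
{\alpha\,x_m^{\alpha-1}} .
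\end{equation}
Under Assumption~\ref{as:suha}, $H$ is almost surely balanced,
so~\eqref{eq:server} and~\eqref{eq:total} hold almost surely.
\end{theorem}
\begin{proof}
See Section~\ref{s:proof1}.
\end{proof}

To see why~\eqref{eq:balanced} is the relevant property, note that it gives
the $i$th item of $S_m$ a global rank asymptotic to $i/\mu_m$. The
popularity of that item within $S_m$ is therefore asymptotic to
$W_mc\mu_m^{\alpha}/i^{\alpha}$. For fixed $H$, each server thus faces a
deterministic Zipf law of the kind treated in~\cite{Jel99}.

Full independence of the hash values is not needed. By Etemadi's
theorem~\cite{Etemadi}, the averages of pairwise independent, identically
distributed, integrable random variables converge almost surely to their
mean. Applied to $\one\{H(d_i)=m\}$, it shows that $H$ is still almost
surely balanced if the independence in Assumption~\ref{as:suha} is only
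pairwise.

Next, consider one virtual LRU server that receives all of the requests.
Let $\bar C_0$ be the position of $R_0$ in its list, and define
\begin{equation}\label{eq:xbar}
\bar x=x\Big(\sum_{m=1}^{N}\mu_m^{\alpha}b_m^{1-\alpha}
\Big)^{-1/(\alpha-1)} .
\end{equation}

\begin{theorem}\label{th:virtual}
Let the requests be as in Theorem~\ref{th:main}. For every balanced $H$,
and hence almost surely under Assumption~\ref{as:suha},
\[
\Pmiss\sim\Pr[\bar C_0>\bar x]\qquad\text{as }x\to\infty .
\]
\end{theorem}
\begin{proof}
See Section~\ref{s:proof2}.
\end{proof}

\subsection{Characteristic time approximation with consistent hashing}
The characteristic time $t_C$ of the virtual server is defined by
$\sum_{i\geq1}(1-e^{-q_it_C})=\bar x$. The approximation treats an item as
cached if it was requested within the last $t_C$ units of time.

\begin{theorem}\label{th:che}
Let the requests be as in Theorem~\ref{th:main}. For every balanced $H$,
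and hence almost surely under Assumption~\ref{as:suha},
\[
\Pmiss\sim\sum_{i=1}^{\infty}q_ie^{-q_it_C}\qquad\text{as }x\to\infty .
\]
\end{theorem}
\begin{proof}
See Section~\ref{s:proof3}.
\end{proof}

\section{Conclusion}
For independent Zipf requests with $\alpha>1$, the asymptotic miss ratio of
an LRU cluster is the same for all balanced hash functions with given
densities $\mu_m$. The randomness of the hashing serves only to guarantee
these densities. Separating this fact from the analysis of the cache
reduces the theorem of Ji, Quan and Tan to two elementary lemmas, and
extends it to pairwise independent hashing.

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{s:proof1}
Fix a hash function $H$ and a server $S_m$, and let $I=\{i:H(d_i)=m\}$.
Probabilities in the two lemmas refer to the requests only. For $z>0$ and
$t\geq0$, define
\begin{align*}
p(z)&=\Pr[C_0>z,\,J_0=m],\\
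T(t)&=\sum_{i\in I}\big(1-e^{-q_it}\big).
\end{align*}
Since $\sum_iq_i=1$, we may differentiate term by term, and
$T'(t)=\sum_{i\in I}q_ie^{-q_it}$. Lemma~\ref{le:window} compares $p$ with
$T'$, using neither~\eqref{eq:zipf} nor~\eqref{eq:balanced}.
Lemma~\ref{le:count} evaluates $T'$.

\begin{lemma}\label{le:window}
Let $z,t,\lambda>0$ satisfy $T(t)=\lambda z$. Then
\begin{align*}
p(z)&\leq T'(t)+(\lambda e^{1-\lambda})^{z}\qquad\text{if }\lambda<1,\\
p(z)&\geq T'(t)-(\lambda e^{1-\lambda})^{z}\qquad\text{if }\lambda>1.
\end{align*}
\end{lemma}
\begin{proof}
Only the order of the requests matters. We may therefore place $R_0$ at
time $0$, and $R_{-1},R_{-2},\ldots$ at the successive points, going
backwards, of an independent unit-rate Poisson process on $(-\infty,0)$.
The past requests for the items $d_i$ then form independent Poisson
processes of rates $q_i$, independent of $R_0$.

Let $D(s)$ be the number of $i\in I$ such that $d_i$ is requested during
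$[-s,0)$. If $J_0=m$, let $-\sigma$ be the time of the previous request for
the item $R_0$, so that $C_0=D(\sigma)$. Otherwise let $\sigma=0$, so that
$D(\sigma)=0$. Then
\[
\Pr[D(\sigma)>z]=p(z),\qquad \Pr[\sigma>t]=T'(t).
\]
Since $D$ is non-decreasing, the difference
\[
\Delta=\one\{D(\sigma)>z\}-\one\{\sigma>t\}
\]
can equal $1$ only if $D(t)>z$, and can equal $-1$ only if $D(t)\leq z$.
Hence $\Delta\leq\lambda^{z-D(t)}$ if $\lambda<1$, and
$-\Delta\leq\lambda^{z-D(t)}$ if $\lambda>1$. It remains to take
expectations. We have $\E[\Delta]=p(z)-T'(t)$, while independence and
$1+v\leq e^{v}$ give
\begin{align*}
\E\big[\lambda^{z-D(t)}\big]
&=\lambda^{z}\prod_{i\in I}
\Big(1+(\lambda^{-1}-1)\big(1-e^{-q_it}\big)\Big)\\
&\leq\lambda^{z}e^{(\lambda^{-1}-1)T(t)}
=(\lambda e^{1-\lambda})^{z}.\qedhere
\end{align*}
\end{proof}

Write $\beta=1/\alpha\in(0,1)$ and $K=\beta c\,\Gamma(1-\beta)^{\alpha}$.

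\begin{lemma}\label{le:count}
If~\eqref{eq:zipf} holds and $H$ is balanced, then
\[
T'(t)\sim K\mu_m^{\alpha}\,T(t)^{1-\alpha}\qquad\text{as }t\to\infty .
\]
\end{lemma}
\begin{proof}
For $y>0$, let $\nu(y)=\#\{i\in I:q_iy\geq1\}$. The integers $i\geq1$ with
$q_iy\geq1$ form an initial segment. By~\eqref{eq:zipf}, its length is
asymptotic to $(cy)^{\beta}$ as $y\to\infty$, and is always at most
$(By)^{\beta}$, where $B=\sup_i i^{\alpha}q_i<\infty$.
With~\eqref{eq:balanced}, this yields
\begin{equation}\label{eq:nu}
\nu(y)\sim\mu_m(cy)^{\beta},\qquad
\nu(y)\leq(By)^{\beta}\ \text{ for all }y>0 .
\end{equation}
Sum the identities $1-e^{-v}=\int_0^ve^{-u}du$ and
$ve^{-v}=\int_0^v(1-u)e^{-u}du$ over $v=q_it$, $i\in I$, to get
\begin{align*}
T(t)&=\int_0^\infty\nu(t/u)\,e^{-u}\,du,\\
t\,T'(t)&=\int_0^\infty\nu(t/u)\,(1-u)e^{-u}\,du .
\end{align*}
After division by $t^{\beta}$, both integrands are bounded in absolute
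value by the integrable function $B^{\beta}u^{-\beta}(1+u)e^{-u}$. This
justifies summing under the integral, and it allows dominated convergence.
By~\eqref{eq:nu}, $t^{-\beta}\nu(t/u)\to\mu_mc^{\beta}u^{-\beta}$ for each
$u>0$. With $a=\mu_mc^{\beta}\Gamma(1-\beta)$, we obtain
\begin{align*}
t^{-\beta}\,T(t)&\to a,\\
t^{1-\beta}\,T'(t)&\to
\mu_mc^{\beta}\big(\Gamma(1-\beta)-\Gamma(2-\beta)\big)=\beta a .
\end{align*}
Since $\beta(\alpha-1)=1-\beta$, it follows that
$T'(t)\,T(t)^{\alpha-1}\to\beta a^{\alpha}=K\mu_m^{\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $H$ be balanced. Then $I$ is infinite, so $T$ increases continuously
from $0$ to $\infty$. Fix a positive $\lambda\neq1$ and define $t$ by
$T(t)=\lambda z$. As $z\to\infty$ we have $t\to\infty$, and
Lemma~\ref{le:count} gives
$T'(t)\sim K\mu_m^{\alpha}(\lambda z)^{1-\alpha}$. The error term in
Lemma~\ref{le:window} decays exponentially in $z$, because
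$\lambda e^{1-\lambda}<1$. Therefore
\begin{align*}
\limsup_{z\to\infty}z^{\alpha-1}p(z)
&\leq K\mu_m^{\alpha}\lambda^{1-\alpha}\qquad\text{if }\lambda<1,\\
\liminf_{z\to\infty}z^{\alpha-1}p(z)
&\geq K\mu_m^{\alpha}\lambda^{1-\alpha}\qquad\text{if }\lambda>1.
\end{align*}
Letting $\lambda\to1$ from each side gives
$p(x_m)\sim K\mu_m^{\alpha}x_m^{1-\alpha}$. Multiplying by $W_m$
proves~\eqref{eq:server}, and summing over $m$ in~\eqref{eq:cluster}
proves~\eqref{eq:total}.

Under Assumption~\ref{as:suha}, for each of the finitely many $m$, the
indicators $\one\{H(d_i)=m\}$, $i\geq1$, are independent and identically
distributed with mean $\mu_m$. By the strong law of large numbers, $H$ is
almost surely balanced.
\end{proof}

\subsection{Proof of Theorem~\ref{th:virtual}}\label{s:proof2}
\begin{proof}
By~\eqref{eq:xbar}, the right side of~\eqref{eq:total} equals
$K\bar x^{1-\alpha}$. The virtual server is a cluster with $N=1$ and
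$\mu_1=1$, whose only hash function is balanced. Theorem~\ref{th:main}
applied to it gives $\Pr[\bar C_0>\bar x]\sim K\bar x^{1-\alpha}$ as well.
\end{proof}

\subsection{Proof of Theorem~\ref{th:che}}\label{s:proof3}
\begin{proof}
For the virtual server, $T(t_C)=\bar x$, and $t_C\to\infty$ as
$x\to\infty$. Lemma~\ref{le:count} and~\eqref{eq:total} give
\[
\sum_{i=1}^{\infty}q_ie^{-q_it_C}=T'(t_C)\sim K\bar x^{1-\alpha}
\sim\Pmiss .\qedhere
\]
\end{proof}

\end{document}
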